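# Beyond Weight and Node Perturbation in Temporally Extended Tasks: A Local Rule That Pays Only for the Input Dimension, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

A synapse that learns from a scalar reward must find its gradient by trial and error, using local signals only. The two standard solutions are weight perturbation (WP) and node perturbation (NP). For a neuron with $N$ synapses and a trial of $T$ time steps, their update noise is proportional to $N$ and $T$, respectively, even if the input of the trial has a far smaller dimension $d$. Here we construct a local, online rule whose update noise is $O(d\log^2T)$. It keeps $O(\log T)$ variables per synapse, follows the gradient on every input sequence, and needs no knowledge of $d$. In any network of linearly summing neurons with a bounded error, including recurrent networks, its mean update follows the exact gradient of the mean error at every perturbation size. In the worst case, no gradient-following rule avoids the factor $d$. For $N\ge T$ and $d\le T^{1-c}$ with fixed $c>0$, no such rule with a causal Hebbian eligibility trace avoids the factor $\log^2T$. Finally, we consider linear networks with realizable targets, dominant feedback noise, and inputs that are isotropic across trials and have comparably strong components within a trial. There the new rule needs, up to logarithmic factors, the fewest trials of any learner. At high precision, WP and NP need more by factors of $N/d$ and $T/d$, again up to logarithms.

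## I. INTRODUCTION

An animal that practices a movement often learns only how well the whole attempt went. From this single number, each of its synapses has to infer how to change. A classical proposal is that the nervous system injects noise, keeps a local record of it, and consolidates the record in proportion to the reward. In weight perturbation (WP) the noise enters the synapses [1,2]. In node perturbation (NP) it enters the summed input of a neuron [3,4].

For tasks without temporal extent, NP is the faster rule, since a neuron has one summed input but $N$ weights [5]. Züge, Klos, and Memmesheimer [6] showed that the comparison changes for trials of $T$ time steps with low-dimensional input. Their analysis exposes one defect in each rule. NP explores all $T$ directions of a neuron's output, although the weights can realize only a few of them. WP explores the right directions but updates all $N$ weights, although only a few weight combinations mattered in the trial. When long trials each cover a small part of a large task, both defects are severe.

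One would like a rule that pays only for the dimension $d$ of the current input. Reference [6] proposes three candidates, each suited to a type of input: WP0 for sparse inputs, hybrid perturbation (HP) for equally strong latent inputs, and NPc for temporally smooth inputs. Recent methods adapt the perturbations to general activity patterns by computing a covariance matrix or principal components [7–9]. Such computations involve many synapses at once. It is not evident that a neuron can do without them: the input subspace may be new in every trial, it is revealed one time step after another, and a basis of it takes $d$ numbers per synapse.

We show that the subspace need not be computed. We introduce *cascade perturbation* (CP), in which each synapse keeps a few variables and receives one scalar signal from its neuron. CP follows the gradient on every input sequence, and it replaces the factors $N$ and $T$ by at most $2(\ln T+4)^2\,d$.

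Section II first defines the learning models and the new rule. It then gives the noise bound and its extension to nonlinear recurrent networks. Next, it shows that the bound has the optimal worst-case order among causal Hebbian rules when $N\ge T$ and $d\le T^{1-c}$. Last, it derives learning times in linear networks. Section III discusses earlier work and limitations. The appendices contain the proofs.

## II. RESULTS

### A. Learning models and task principles

A trial has time steps $t=1,\dots,T$, with $T\ge2$. A neuron receives presynaptic rates $r_t\in\mathbb R^N$, which form the columns of an $N\times T$ matrix $R$. Its perturbed summed input is

$$y_t=w\cdot r_t+\sigma u_t. \tag{1}$$

After the trial it receives a scalar error $E^{\rm pert}$, compares it with a baseline $E$, and updates its weights by

$$\Delta w=-\frac{\eta}{\sigma}\,(E^{\rm pert}-E)\,e. \tag{2}$$

A *perturbation rule* specifies the output perturbation $u\in\mathbb R^T$ and the eligibility $e\in\mathbb R^N$ as functions of $R$ and of private noise, whose law does not depend on $R$. Both have zero mean and finite variance. Angular brackets denote averages.

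To first order in $\sigma$, the mean update is $-\eta\langle eu^\top\rangle\nabla_yE$, while the weight gradient is $R\,\nabla_yE$. We therefore call a rule *gradient following* if

$$\langle eu^\top\rangle=R\quad\text{for every }R. \tag{3}$$

Fluctuations of the error that originate elsewhere, for example in other neurons, add a variance proportional to $\langle|e|^2\rangle/\sigma^2$ to the update. As in Ref. [6], we compare rules at equal output perturbation strength $\sigma^2\langle|u|^2\rangle$. The update noise is then proportional to the *perturbation dimension*

$$D(R)=\frac{\langle|e|^2\rangle\,\langle|u|^2\rangle}{\|R\|_F^2}. \tag{4}$$

The rules of Ref. [6] take the following form, up to normalization. Here $\xi$ is standard Gaussian noise and $C$ is a temporal covariance matrix.

| Rule | $u$ | $e$ | $\langle eu^\top\rangle$ | $D$ |
|---|---|---|---|---|
| WP | $R^\top\xi$ | $\xi$ | $R$ | $N$ |
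| NP | $\xi$ | $Ru$ | $R$ | $T$ |
| HP | $R^\top\xi$ | $Ru$ | $RR^\top R$ | not gradient following |
| NPc | $C^{1/2}\xi$ | $Ru$ | $RC$ | not gradient following |

WP0 coincides with WP unless some presynaptic neurons are silent.

We call a rule *causal Hebbian* if

$$e=\sum_{t=1}^T\psi_t\,r_t, \tag{5}$$

where $u_t$ and the square-integrable postsynaptic factor $\psi_t$ depend only on $r_1,\dots,r_t$ and the noise. This is the usual form of a three-factor rule with a linear presynaptic factor [10], and it includes NP. The definition places no limit on memory or computation.

We measure the *input dimension* of a trial by

$$d(R)=\min_{\mathcal U}\Big[\dim\mathcal U+\sum_{t:\,r_t\neq0}\frac{\operatorname{dist}(r_t,\mathcal U)^2}{|r_t|^2}\Big], \tag{6}$$

where $\mathcal U$ runs over the linear subspaces of $\mathbb R^N$. Thus $d(R)\le\operatorname{rank}R\le\min(N,T)$. The rank is the $N_{\rm eff}$ of Ref. [6]. Unlike the rank, $d(R)$ stays small if the inputs merely lie close to a low-dimensional subspace.

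### B. A new learning rule

CP has one structural parameter, the number $m\ge1$ of timescales. Set

$$b=T^{1/(2m)},\qquad\gamma_\ell=b^{1-2\ell},\qquad\beta_\ell=b^{-2\ell},\qquad\Gamma=\sum_{\ell=1}^m\gamma_\ell. \tag{7}$$

Besides its weight, synapse $j$ keeps $3m$ variables: $x_j^\ell$ and $a_j^\ell$ for $1\le\ell\le m$, $f_j^\ell$ for $1\le\ell<m$, and $e_j$. At the start of a trial it draws $\theta_j^\ell\sim\mathcal N(0,1)$ and sets

$$x_{j0}^\ell=a_{j0}^\ell=\theta_j^\ell,\qquad f_{j0}^\ell=0,\qquad e_j=0.$$

At each time step it draws $\chi_{jt}^\ell\sim\mathcal N\big(0,(2-\gamma_\ell)/\gamma_\ell\big)$. All draws are independent. Each time step has three stages.

*Perturbation.* The synapse filters its noise:

$$v_{jt}^\ell=a_{j,t-1}^\ell+\frac{1-\gamma_\ell}{2-\gamma_\ell}\chi_{jt}^\ell,\qquad a_{jt}^\ell=a_{j,t-1}^\ell-\frac{\gamma_\ell}{2-\gamma_\ell}\chi_{jt}^\ell, \tag{8}$$

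$$f_{jt}^\ell=(1-\beta_\ell)f_{j,t-1}^\ell+\beta_\ell\big(v_{jt}^{\ell+1}-v_{jt}^\ell\big),\qquad\xi_{jt}=v_{jt}^1+\sum_{\ell<m}f_{jt}^\ell. \tag{9}$$

It transmits with weight $w_j+\sigma\xi_{jt}$, so that $u_t=\sum_j\xi_{jt}r_{jt}$.

*Credit signal.* The synapse forms a hidden weight $h_{jt}$. The neuron sums its inputs through these weights and normalizes the sum:

$$h_{jt}=\sum_\ell\gamma_\ell\big(x_{j,t-1}^\ell+\chi_{jt}^\ell\big),\qquad\psi_t=\frac{\sum_jh_{jt}r_{jt}}{\sum_jr_{jt}^2}. \tag{10}$$

If $r_t=0$, we set $\psi_t=0$.

*Relaxation.* The synapse updates

$$x_{jt}^\ell=x_{j,t-1}^\ell-\gamma_\ell\Big(x_{j,t-1}^\ell+\chi_{jt}^\ell-\frac{h_{jt}-\psi_tr_{jt}}{\Gamma}\Big),\qquad e_j\leftarrow e_j+\psi_tr_{jt}. \tag{11}$$

CP is causal Hebbian. It is also local: a synapse uses only its own variables, its own noise, its presynaptic rate, and the scalar $\psi_t$. The neuron only forms sums over its synapses and one quotient. A time step costs $O(mN)$ operations.

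### C. Perturbation dimension

Define

$$V=m\big(T^{1/(2m)}+\tfrac12\big),\qquad K=4mV,\qquad\hat S=\sum_{t:\,r_t\ne0}\frac{r_tr_t^\top}{|r_t|^2}. \tag{12}$$

**Theorem 1.** *For every $N$, $T\ge2$, $m\ge1$, and every fixed input $R\ne0$, CP satisfies*

$$\langle eu^\top\rangle=R,\qquad\langle\xi_{jt}^2\rangle\le V,\qquad\langle ee^\top\rangle\preceq4m\,\hat S(\hat S+I)^{-1}. \tag{13}$$

*Consequently, $\langle|e|^2\rangle\le4m\,d(R)$ and*

$$D(R)\le K\,d(R). \tag{14}$$

*For $m=\lceil(\ln T)/4\rceil$, one has $K\le2(\ln T+4)^2$.*

The theorem makes no assumption on the order, smoothness, sparseness, or strengths of the inputs. A fixed number of variables already gives a polynomial gain. Three variables per synapse yield $D=O(d\,T^{1/2})$, and six yield $D=O(d\,T^{1/4})$.

Two mechanisms produce the result (Appendix A). The first concerns the size of the eligibility. In NP, the $T$ terms of Eq. (5) are independent, so their variances add up. In CP, the anti-Hebbian term in Eq. (11) feeds each term back into the hidden weights, and $e_j=\sum_\ell(x_{j0}^\ell-x_{jT}^\ell)$. When an input direction recurs, the new terms tend to cancel the old ones. Each direction then contributes a variance of at most $4m$, however often it appears.

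The second mechanism keeps this feedback from distorting the gradient. The perturbation is built from the same noise as the hidden weights, in such a way that

$$\langle\psi_tu_{t'}\rangle=\delta_{tt'} \tag{15}$$

at all steps with nonzero input. Both $\psi$ and $u$ are correlated in time, but their cross-correlation is exactly that of NP. Distributing the noise over $m$ timescales keeps the perturbation needed for this small.

### D. Nonlinear and recurrent networks

In a recurrent network, a neuron's inputs depend on its own past perturbations. Theorem 1 concerns fixed inputs and does not cover this case. The exactness of CP and the bound on its eligibility nevertheless survive.

Consider finitely many neurons $i$, each with its own weights $w_i$ and its own CP noise. Their summed inputs $y_{it}$ are computed by Eq. (1) in a fixed order that respects time. Each input vector is an arbitrary measurable function of the previously computed summed inputs and of external randomness $\omega$. The error $E^{\rm pert}\in[0,1]$ is a measurable function of all summed inputs and $\omega$. The weights enter only through Eq. (1), and $\omega$ is drawn anew in each trial, independently of the CP noise. The baseline $E\in[0,1]$ may depend on $\omega$, the weights, and earlier trials.

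This covers deep and recurrent networks, threshold neurons, and closed-loop interaction with an environment. Let $\bar E(w)=\langle E^{\rm pert}\rangle$, and let $R_i$ be the input that neuron $i$ receives in the perturbed trial.

**Theorem 2.** *In this setting, for every $\sigma>0$,*

$$\langle\Delta w_i\rangle=-\eta\nabla_{w_i}\bar E,\qquad\langle|e_i|^2\rangle\le4m\,\langle d(R_i)\rangle. \tag{16}$$

*Suppose that $\sum_i\langle d(R_i)\rangle\le d_{\rm tot}$ for all weights. Then $n$ trials at the learning rate $\eta=\frac{\sigma^2}{4m}\sqrt{2/(n\,d_{\rm tot})}$ give*

$$\frac1n\sum_{n'=0}^{n-1}\big\langle|\nabla\bar E(w(n'))|^2\big\rangle\le\frac{K}{\sigma_w^2}\sqrt{\frac{2d_{\rm tot}}{n}}, \tag{17}$$

*where $\sigma_w^2=V\sigma^2$ bounds the variance of each weight perturbation.*

The proof is in Appendix B. For WP with perturbation variance $\sigma_w^2$, the same descent argument gives Eq. (17) for its own mean error, with $K=1$ and with the number of synapses in place of $d_{\rm tot}$. The bound for CP involves only the dimensions that the neurons see within single trials. The subspaces may differ arbitrarily between trials and may change during learning.

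### E. Limits on gradient-following rules

The next result shows that the factor $d$, the squared logarithm, and the separate credit signal each have a reason (Appendix C). We write $\|R\|_*$ for the sum of the singular values of $R$.

**Theorem 3.** *Consider any gradient-following rule.*

*(a) For every $R\neq0$, $D(R)\ge\|R\|_*^2/\|R\|_F^2$. In particular, if $R$ has rank $k$ and equal nonzero singular values, then $D(R)\ge k\ge d(R)$.*

*(b) Let the rule be causal Hebbian, and let $N\ge T\ge4k$ for an integer $k\ge1$. For every $\varepsilon>0$, there is an input with $d(R)\le k+\varepsilon$ and*

$$D(R)\ge\frac{k}{125}\,\big\lfloor\log_4(T/k)\big\rfloor^2. \tag{18}$$

*(c) Let the rule be causal Hebbian with Gaussian $u$, and let $\psi_t$ be a function of $r_1,\dots,r_t$ and $u_1,\dots,u_t$ alone. Then $D(R)\ge T$ whenever the $r_t$ are linearly independent and of equal length.*

Theorems 1 and 3(b) determine the optimal order. For fixed $c>0$, large $T$, $N\ge T$, and $1\le k\le T^{1-c}$,

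$$\inf_{\text{rules}}\ \sup_{R\ne0:\ d(R)\le k+1}D(R)=\Theta(k\log^2T). \tag{19}$$

The infimum runs over all gradient-following causal Hebbian rules, including those that store the entire past input. CP attains this order locally.

The inputs in part (c) can be arbitrarily close to a single line. A neuron that computes its Hebbian factor from its own Gaussian output fluctuations therefore cannot profit from low dimensionality in the sense of Eq. (14) and also follow the gradient. In particular, no causal filtering of the postsynaptic factor can give HP or NPc both properties. CP escapes this restriction through the second sum in Eq. (10).

### F. Error dynamics in linear networks

We now turn to learning times, in an extension of the multiple-subtask model of Ref. [6]. There are $M$ linear neurons with output $z=wR$ and error $E=\|z-z^*\|_F^2/(2T)$. The pairs $(R,z^*)$ are independent and identically distributed over trials. The targets are arbitrary with finite second moment. The inputs satisfy

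$$\|R\|_F^2=T,\qquad\|R\|^2\le\alpha^2T,\qquad d(R)\le k,\qquad\langle RR^\top\rangle=\frac TN\,I, \tag{20}$$

where $\|R\|$ is the spectral norm. Thus the total input strength is one, no latent input is stronger than $\alpha^2$, and the trials together cover all directions equally.

The error averaged over trials is $E_{\rm opt}+\mathcal E$. Here $\mathcal E=\|w-w^*\|_F^2/(2N)$ is the excess over the minimum, which is attained at $w^*$. The feedback is $E^{\rm pert}-E$, with $E$ the unperturbed error, plus independent Gaussian noise of variance $\sigma_E^2$. The mean squared output perturbation per neuron and time step may not exceed $\sigma_{\rm eff}^2$. Accordingly, CP uses $\sigma^2=\sigma_{\rm eff}^2/V$, while WP and NP use $\sigma=\sigma_{\rm eff}$. Set

$$n_0=3KMNk\alpha^2,\qquad\Omega=\frac{KMNk}{2}\Big(\frac{\sigma_E^2}{\sigma_{\rm eff}^2}+4M^2\sigma_{\rm eff}^2+6\alpha^2E_{\rm opt}\Big). \tag{21}$$

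**Theorem 4.** *Assume Eq. (20). Let the mean initial excess error be $\mathcal E_0$, and let $0<\varepsilon\le\mathcal E_0/2$.*

*(a) CP with $\eta=N\lambda$ and $0<\lambda\le1/n_0$ satisfies*

$$\langle\mathcal E(n)\rangle\le(1-\lambda)^n\mathcal E_0+\lambda\Omega. \tag{22}$$

*With a suitable deterministic schedule of learning rates, it reaches $\langle\mathcal E\rangle\le\varepsilon$ within $3n_0\lceil\log_2(\mathcal E_0/\varepsilon)\rceil+12\,\Omega/\varepsilon$ trials.*

*(b) With any deterministic schedule, WP and NP need at least $MND\,\sigma_E^2/(4\sigma_{\rm eff}^2\varepsilon)$ trials to do so, where $D=N$ for WP and $D=T$ for NP.*

*(c) Let $\sigma_E>0$ and $z^*=w^*R$, where $w^*$ has independent $\mathcal N(0,2\mathcal E_0/M)$ entries. Consider any learner that sees each $R$ in full, chooses a reference output and a perturbation within the mean-square budget, and receives the noisy error difference. To reach $\langle\mathcal E\rangle\le\varepsilon$, it needs at least*

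$$MN\max\Big\{\frac12,\ \frac{\sigma_E^2}{4\alpha^2\sigma_{\rm eff}^2\,\varepsilon}\Big\} \tag{23}$$

*trials.*

The proof is in Appendix D.

Consider first the conditions of Ref. [6]: $k$ equally strong latent inputs ($\alpha^2=1/k$), realizable targets, and no feedback noise. The convergence times found there are about $MN$ for NP and $MN^2/k$ for WP. The final errors for a single repeated input are about $\sigma_{\rm eff}^2M^2T/8$ for NP and $\sigma_{\rm eff}^2M^2k/8$ for WP. At $\lambda=1/n_0$, Eq. (22) gives CP a convergence time of at most $3KMN$ and a final error of at most $\frac23\sigma_{\rm eff}^2M^2k$. CP thus combines the speed of NP, up to $O(K)$, with the precision of WP, up to a constant. HP has these advantages in this special case as well, but Eq. (22) also holds for unequal input strengths and arbitrary targets.

Consider next comparably strong latent inputs, $k\alpha^2=O(1)$, with realizable targets and dominant feedback noise, $\sigma_E\ge M\sigma_{\rm eff}^2$. CP then needs

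$$O\Big(KMN\Big[\log\frac{\mathcal E_0}{\varepsilon}+\frac{k\,\sigma_E^2}{\sigma_{\rm eff}^2\,\varepsilon}\Big]\Big) \tag{24}$$

trials. For $m=\lceil(\ln T)/4\rceil$, this matches Eq. (23) up to logarithmic factors. For small $\varepsilon$, WP and NP need more trials than CP by factors of order at least $N/(Kk)$ and $T/(Kk)$.

## III. DISCUSSION

The comparison of WP and NP has been a comparison of two costs, the number of weights and the number of output values in a trial [5,6]. The same dichotomy appears in policy search [11]. Our results show that locality forces neither cost. A synapse with logarithmically many variables can follow the gradient while paying, up to a squared logarithm, only for the dimension of the current input.

CP also has a signature of its own. Its exploration originates in the synapses, as in WP. Its eligibility lies in the span of the inputs, so weights in unused directions do not diffuse, as in NP. Weight diffusion was proposed in Ref. [6] as a way to tell WP from NP. Its absence would not exclude a synaptic origin of exploration.

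The closest earlier rule is HP [6], from which we take the idea of pairing weight noise with a Hebbian trace. Hübotter *et al.* [7] embed its mean update in a family of estimators shaped by powers of the input covariance. They note that projecting WP onto the input span, or whitening afterward, gives an unbiased estimate. Other methods use activation subspaces [8], principal components of the activity [9], or decorrelating layers [12]. The benefit of knowing the input subspace is therefore established. What is new here is that an online rule with $O(\log T)$ variables per synapse obtains this benefit, up to a factor $O(\log^2T)$, with no bias and for every input sequence.

Several ingredients have precedents:

- Temporally correlated parameter noise with an exact trajectory likelihood was used by van Hoof *et al.* [13], and $1/f$ action noise by Eberhard *et al.* [14]. CP uses an eligibility whose conditional mean is the likelihood score [3], without computing that score.
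- The feedback in Eq. (11) is of the type used in the novelty filter [15].
- Synapses with geometrically spaced timescales were introduced to prolong memory [16,17].
- The noise variances in CP follow the fluctuation–dissipation relation of a resistor–capacitor circuit [18].
- The logarithm in Theorem 3(b) comes from the triangular summation matrix [19]. Its factorizations also govern private continual counting [20], where multi-timescale filters are likewise used to save memory [21].
- The descent argument for Eq. (17) [22] and the Bayesian argument for Eq. (23) are standard.

Our results have limits. The constant in the guarantee is sizable: $K=168$ for $T=10^4$ and $m=2$, and $K=378$ for $T=10^6$ and $m=3$. For $d=10$, the bound improves on NP only above roughly $10^3$ time steps. For high-dimensional inputs it exceeds $\min(N,T)$ by up to the factor $K$. Optimality is proved for the worst case at a given $d$. For graded input spectra, the bound of Theorem 3(a) can lie well below $d(R)$, and we do not know whether a local rule can approach it on every input. Finally, CP requires a second postsynaptic signal and matched noise in two synaptic pathways. We have shown that such a mechanism suffices, and we make no claim that biological synapses implement it.

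## IV. MATERIALS AND METHODS

All results are analytical. We write $\preceq$ for the order of positive semidefinite matrices and use three elementary facts.

**(M1)** Random vectors satisfy $\|\langle XY^\top\rangle\|_*^2\le\langle|X|^2\rangle\langle|Y|^2\rangle$. This follows from $\|\langle XY^\top\rangle\|_*=\max_{\|O\|\le1}\langle X^\top OY\rangle$ and the Cauchy–Schwarz inequality.

**(M2)** If $P=Z+Z^\top$ is positive definite, then $Z^{-1}+Z^{-\top}\preceq4P^{-1}$. To see this, let $x'=Z^{-1}x$. Then

$$x^\top(Z^{-1}+Z^{-\top})x=x'^\top Px'=2x\cdot x'\le2\,(x^\top P^{-1}x)^{1/2}(x'^\top Px')^{1/2},$$

so $x'^\top Px'\le4x^\top P^{-1}x$.

**(M3)** Centered, jointly Gaussian vectors satisfy

$$\langle|X|^2|Y|^2\rangle\le3\langle|X|^2\rangle\langle|Y|^2\rangle,\qquad\langle|X|^4|Y|^2\rangle\le15\langle|X|^2\rangle^2\langle|Y|^2\rangle.$$

This follows by expanding in coordinates and applying Hölder's inequality to each term.

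## APPENDIX A: PERTURBATION DIMENSION OF CP

Here we prove Theorem 1. We regard time series as vectors in $\mathbb R^T$. Let $\mathbf 1$ be the vector of ones, $J=\mathbf 1\mathbf 1^\top$, and $L$ the matrix with ones strictly below the diagonal and zeros elsewhere. Then $L+L^\top=J-I$.

### 1. Noise of one synapse

We omit the index $j$. Define

$$\nu^\ell=\theta^\ell\mathbf 1+\chi^\ell,\qquad Q_\ell=\gamma_\ell^{-1}I+L.$$

Since $0<\gamma_\ell\le1$,

$$\langle\nu^\ell\nu^{\ell\top}\rangle=J+(2/\gamma_\ell-1)I=Q_\ell+Q_\ell^\top\succeq J+I. \tag{A1}$$

Equation (8) gives

$$v_t^\ell=\theta^\ell+\frac1{2-\gamma_\ell}\Big(\chi_t^\ell-\gamma_\ell\sum_{t'\le t}\chi_{t'}^\ell\Big). \tag{A2}$$

Hence $\langle\nu_t^\ell v_{t'}^\ell\rangle$ equals $1$ for $t>t'$, equals $1+(1-\gamma_\ell)/\gamma_\ell=1/\gamma_\ell$ for $t=t'$, and equals $1-1=0$ for $t<t'$. That is,

$$\langle\nu^\ell v^{\ell\top}\rangle=Q_\ell. \tag{A3}$$

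For $1\le\ell<m$, let $F_\ell$ be the lower-triangular matrix with entries $\beta_\ell(1-\beta_\ell)^{t-t'}$ for $t\ge t'$. Set $F_0=I$ and $F_m=0$. Equation (9) becomes

$$\xi=\sum_{\ell=1}^m\Phi_\ell v^\ell,\qquad\Phi_\ell=F_{\ell-1}-F_\ell,\qquad\sum_\ell\Phi_\ell=I. \tag{A4}$$

Now define

$$A=\Big(\sum_\ell Q_\ell^{-1}\Big)^{-1},\qquad X_\ell=AQ_\ell^{-1},\qquad q=\sum_\ell X_\ell\nu^\ell.$$

The matrix $A$ is lower triangular with diagonal $1/\Gamma$, and $\sum_\ell X_\ell=I$. Different timescales have independent noise, so Eqs. (A1), (A3), and (A4) yield

$$\langle q\xi^\top\rangle=A\sum_\ell\Phi_\ell^\top=A, \tag{A5}$$

$$\langle qq^\top\rangle=A\sum_\ell\big(Q_\ell^{-\top}+Q_\ell^{-1}\big)A^\top=A+A^\top. \tag{A6}$$

By Eq. (A1), $\langle qq^\top\rangle\succeq\sum_\ell X_\ell(J+I)X_\ell^\top$. For any vector $p$, the $m$ vectors $X_\ell^\top p$ sum to $p$. Convexity of the quadratic form of $J+I$ therefore gives

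$$A+A^\top\succeq\frac{J+I}{m}. \tag{A7}$$

### 2. Solution of the feedback dynamics

Call a step *active* if $r_t\ne0$. At other steps, $u_t=\psi_t=0$. We restrict $u$, $\psi$, and the columns of $R$ to the active steps. Let $\Lambda_j$ be the matrix $\operatorname{diag}(r_{j1},\dots,r_{jT})$ with the inactive columns removed. Then $u=\sum_j\Lambda_j^\top\xi_j$.

For all $t$, set

$$g_{jt}=\frac{h_{jt}-\psi_tr_{jt}}{\Gamma},\qquad c_{jt}^\ell=x_{j,t-1}^\ell-x_{jt}^\ell.$$

Equations (10) and (11) imply

$$Q_\ell c_j^\ell=\nu_j^\ell-g_j,\qquad\sum_\ell c_j^\ell=\Lambda_j\psi,\qquad\sum_j\Lambda_j^\top g_j=0. \tag{A8}$$

The first identity is Eq. (11) with $x_{j,t-1}^\ell=\theta_j^\ell-\sum_{t'<t}c_{jt'}^\ell$ inserted. The second is Eq. (11) summed over $\ell$. The third is the definition of $\psi_t$.

The first two identities give $g_j=q_j-A\Lambda_j\psi$. The third then becomes

$$Z\psi=\sum_j\Lambda_j^\top q_j,\qquad Z=\sum_j\Lambda_j^\top A\Lambda_j. \tag{A9}$$

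The matrix $Z$ is deterministic and lower triangular with diagonal $|r_t|^2/\Gamma>0$, so it is invertible. In particular, $u$, $\psi$, and $e$ are linear in the noise. They are therefore centered and jointly Gaussian.

### 3. Mean update and eligibility

Different synapses have independent noise. Equations (A5) and (A9) thus give

$$\langle\psi u^\top\rangle=Z^{-1}\sum_j\Lambda_j^\top A\Lambda_j=I.$$

This is Eq. (15). Since $e=R\psi$, it proves $\langle eu^\top\rangle=R$.

In the same way, Eq. (A6) gives

$$\langle\psi\psi^\top\rangle=Z^{-1}(Z+Z^\top)Z^{-\top}=Z^{-1}+Z^{-\top}.$$

Let $\Delta=\operatorname{diag}(|r_t|)$. By Eq. (A7), $Z+Z^\top\succeq(R^\top R+\Delta^2)/m$. With (M2) and $\hat R=R\Delta^{-1}$, we obtain

$$\langle ee^\top\rangle\preceq4m\,R(R^\top R+\Delta^2)^{-1}R^\top=4m\,\hat R(\hat R^\top\hat R+I)^{-1}\hat R^\top=4m\,\hat S(\hat S+I)^{-1}.$$

The matrix $\hat S(\hat S+I)^{-1}$ is bounded above by both $I$ and $\hat S$. If $\Pi$ is the orthogonal projector onto a subspace $\mathcal U$, its trace is therefore at most $\operatorname{tr}\Pi+\operatorname{tr}[(I-\Pi)\hat S]$. This is the bracket in Eq. (6), so

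$$\operatorname{tr}\big[\hat S(\hat S+I)^{-1}\big]\le d(R). \tag{A10}$$

### 4. Size of the perturbation

Fix $\ell$ and write $\gamma=\gamma_\ell$. Let $\beta=b^{2-2\ell}=b\gamma$. Let $\beta'=\beta_\ell$ if $\ell<m$, and $\beta'=0$ if $\ell=m$. At lag $\tau\ge0$, the filter $\Phi_\ell$ has the impulse response and step response

$$\phi_\tau=\beta(1-\beta)^\tau-\beta'(1-\beta')^\tau,\qquad s_\tau=(1-\beta')^{\tau+1}-(1-\beta)^{\tau+1}\in[0,1],$$

with the convention $0^0=1$. Because $\beta+\beta'-\beta\beta'\le\beta(2-\beta')$,

$$\sum_{\tau\ge0}\phi_\tau^2=\frac{\beta}{2-\beta}+\frac{\beta'}{2-\beta'}-\frac{2\beta\beta'}{\beta+\beta'-\beta\beta'}\le\beta=b\gamma.$$

Furthermore, $\sum_{\tau<T}s_\tau^2\le b^{2\ell}=b/\gamma$. For $\ell<m$ this follows from the geometric series in $1-\beta'$. For $\ell=m$ it follows from $T=b^{2m}$.

By Eq. (A2),

$$(\Phi_\ell v^\ell)_t=s_{t-1}\theta^\ell+\frac1{2-\gamma}\sum_{\tau<t}(\phi_\tau-\gamma s_\tau)\chi_{t-\tau}^\ell.$$

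We square, average, and use the identity $2\sum_{\tau<t}\phi_\tau s_\tau=s_{t-1}^2+\sum_{\tau<t}\phi_\tau^2$. This gives

$$\big\langle(\Phi_\ell v^\ell)_t^2\big\rangle=\frac{1}{2-\gamma}\Big[(1-\gamma)s_{t-1}^2+\frac{1-\gamma}{\gamma}\sum_{\tau<t}\phi_\tau^2+\gamma\sum_{\tau<t}s_\tau^2\Big]\le\frac12+b.$$

Summing over the $m$ independent timescales yields $\langle\xi_t^2\rangle\le V$. Hence $\langle|u|^2\rangle\le V\|R\|_F^2$, which together with Eq. (A10) proves Eq. (14).

For $m=\lceil(\ln T)/4\rceil$, we have $b\le\exp(2)<7.5$. Thus $K\le32m^2\le2(\ln T+4)^2$. ∎

## APPENDIX B: NONLINEAR AND RECURRENT NETWORKS

Here we prove Theorem 2. In the first two parts we condition on $\omega$.

### 1. Likelihood of a trial

Number the pairs $(i,t)$ by $\mu$, in the order in which they are computed. If the input vector at $\mu$ is zero, we assign a fresh standard normal variable to both $u_\mu$ and $\psi_\mu$, and let the network read $y_\mu$ as zero. This changes neither the dynamics nor the eligibilities, and it ensures that $y$ has a density.

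Collect all noise in a standard Gaussian vector $X$. Let $\mathbf R$ have one column for each $\mu$, containing the input vector in the rows of the neuron concerned and zeros elsewhere. With the weights and eligibilities of all neurons stacked,

$$y=\mathbf R^\top w+\sigma UX,\qquad e=\mathbf R\Psi X.$$

The coefficient matrices $U$ and $\Psi$ are functions of the inputs. Column $\mu$ of $\mathbf R$ and row $\mu$ of $U$ depend only on $y_{<\mu}$, and not otherwise on $w$. Appendix A establishes relations between these matrices that hold for every value of the inputs:

$$\Psi U^\top=I,\qquad\mathbf R\Psi\Psi^\top\mathbf R^\top\preceq4m\bigoplus_i\hat S_i(\hat S_i+I)^{-1}\preceq4mI. \tag{B1}$$

In particular, $U$ has linearly independent rows. The Gram–Schmidt procedure gives $U=CO$, where $C$ is lower triangular with positive diagonal and $O$ has orthonormal rows $o_\mu$. Row $\mu$ of both matrices depends only on $y_{<\mu}$. Set $\zeta=OX$, so that $y=\mathbf R^\top w+\sigma C\zeta$.

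We claim that, given $y_{<\mu}$, the vector $X$ is Gaussian with mean $\sum_{\mu'<\mu}\zeta_{\mu'}o_{\mu'}$ and covariance $I-\sum_{\mu'<\mu}o_{\mu'}o_{\mu'}^\top$. This holds for $\mu=1$. If it holds for $\mu$, then $\zeta_\mu=o_\mu\cdot X$ is conditionally standard normal, since $o_\mu$ is known and orthogonal to its predecessors. Observing $y_\mu$ is equivalent to observing $\zeta_\mu$. Gaussian conditioning then gives the claim for $\mu+1$.

It follows that $y$ has the density

$$p_w(y)=\prod_\mu\big(2\pi\sigma^2C_{\mu\mu}^2\big)^{-1/2}\exp\Big(-\frac{|C^{-1}(y-\mathbf R^\top w)|^2}{2\sigma^2}\Big).$$

With $B=\mathbf RC^{-\top}$, we get

$$\frac{p_{w+\delta}(y)}{p_w(y)}=\exp\Big(\frac{\delta\cdot B\zeta}{\sigma}-\frac{|B^\top\delta|^2}{2\sigma^2}\Big). \tag{B2}$$

### 2. Moments of the eligibility

Equation (B1) gives $\Psi O^\top=C^{-\top}$, so $B=\mathbf R\Psi O^\top$. Given all of $y$, the vector $X$ has mean $O^\top\zeta$ and covariance $I-O^\top O$. Therefore

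$$\langle e\mid y\rangle=B\zeta,\qquad\operatorname{Cov}(e\mid y)=\mathbf R\Psi\Psi^\top\mathbf R^\top-BB^\top. \tag{B3}$$

In particular, $BB^\top\preceq4mI$.

Column $\mu$ of $B$ depends only on $y_{<\mu}$, because $C^{-1}$ is lower triangular. Hence $B\zeta$ is a sum of martingale differences, with mean zero and second moment $\langle BB^\top\rangle$. Together with Eq. (B3), this gives

$$\langle e\rangle=0,\qquad\langle ee^\top\rangle=\langle\mathbf R\Psi\Psi^\top\mathbf R^\top\rangle.$$

Equations (B1) and (A10) now yield the inequality in Eq. (16).

### 3. Gradient and convergence

The ratio in Eq. (B2) has mean one for every $\delta$. Thus $\langle\exp(\delta\cdot B\zeta/\sigma)\rangle\le\exp(2m|\delta|^2/\sigma^2)$, uniformly in $\omega$. This justifies differentiating $\bar E(w+\delta)=\langle E^{\rm pert}p_{w+\delta}/p_w\rangle$ under the average.

The first derivative is

$$\nabla\bar E=\langle E^{\rm pert}B\zeta\rangle/\sigma=\langle E^{\rm pert}e\rangle/\sigma.$$

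The baseline does not contribute to the mean update, since $\langle e\mid\omega\rangle=0$. This completes the proof of Eq. (16).

The second derivative along $\delta$ is

$$\sigma^{-2}\big\langle E^{\rm pert}\big[(\delta\cdot B\zeta)^2-|B^\top\delta|^2\big]\big\rangle\le\kappa|\delta|^2,\qquad\kappa=4m/\sigma^2,$$

where we used $0\le E^{\rm pert}\le1$. Also, $\langle|\Delta w|^2\rangle\le\eta^2\kappa\,d_{\rm tot}$. Taylor's theorem gives

$$\langle\bar E(w+\Delta w)\rangle\le\bar E(w)-\eta|\nabla\bar E(w)|^2+\tfrac12\eta^2\kappa^2d_{\rm tot}.$$

We sum over $n$ trials and use $0\le\bar E\le1$. The left side of Eq. (17) is then at most $1/(\eta n)+\eta\kappa^2d_{\rm tot}/2$. At the stated learning rate this equals $\kappa\sqrt{2d_{\rm tot}/n}$, and $\kappa=K/\sigma_w^2$. ∎

## APPENDIX C: LIMITS ON GRADIENT-FOLLOWING RULES

Here we prove Theorem 3. Part (a) is (M1) with $X=e$ and $Y=u$.

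### 1. Causal Hebbian rules

Let $H=\lfloor\log_4(T/k)\rfloor\ge1$ and $P=4^H$. Choose orthonormal vectors $o_1,\dots,o_T$ in $\mathbb R^N$ and a small $\delta>0$. We present $k$ directions in $P$ rounds. For $t=(p-1)k+j$, with $1\le p\le P$ and $1\le j\le k$, set

$$r_t=o_j\quad\text{if }p=1,\qquad r_t=o_j+\delta\,o_t\quad\text{if }p>1.$$

Let $R^{(p)}$ consist of the first $p$ rounds, followed by zeros. Then

$$d(R^{(p)})\le k+T\delta^2,\qquad\|R^{(p)}\|_F^2\le(1+\delta^2)pk.$$

The $Pk$ vectors $r_t$ are linearly independent. Equation (3) for $R^{(P)}$ therefore forces $\langle\psi_tu_{t'}\rangle=\delta_{tt'}$ for $t,t'\le Pk$. By causality, $\psi_t$ and $u_t$ with $t\le pk$ are the same random variables for $R^{(p)}$ as for $R^{(P)}$.

Let $\hat e_p\in\mathbb R^k$ contain the components along $o_1,\dots,o_k$ of the eligibility for $R^{(p)}$. Let $\hat u_p\in\mathbb R^k$ contain the perturbations in round $p$ of $R^{(P)}$. Then

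$$\langle\hat e_p\hat u_{p'}^\top\rangle=\begin{cases}I_k,&p'\le p,\\0,&p'>p.\end{cases} \tag{C1}$$

Set $U_p=\sum_{p'\le p}\langle|\hat u_{p'}|^2\rangle>0$ and $\kappa=(1+\delta^2)\max_pD(R^{(p)})/k$. By the definition of $D$,

$$\langle|\hat e_p|^2\rangle\,U_p\le\kappa k^2p. \tag{C2}$$

We show that $\kappa\ge H^2/124$. This is clear if $\kappa\ge2^H$, so we assume $\kappa<2^H$.

First we find a stretch of rounds over which $U_p$ grows moderately. Apply (M1) to $\hat e_P$ and $(\hat u_1,\dots,\hat u_{2^H})$. Their cross-covariance has $k$ singular values equal to $2^{H/2}$, so $\langle|\hat e_P|^2\rangle\,U_{2^H}\ge k^22^H$. With Eq. (C2), this gives

$$U_P/U_{2^H}\le\kappa2^H<4^H.$$

The left side is the product of the $H$ ratios $U_{2n}/U_n$ with $n=2^H,2^{H+1},\dots,2^{2H-1}$. Hence $U_{2n}\le4U_n$ for one of these $n$.

For this $n$, let $X=(\hat e_p)_{n<p\le2n}$ and $Y=(\hat u_p)_{n<p\le2n}$. Then

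$$\langle|X|^2\rangle\le2\kappa k^2n^2/U_n,\qquad\langle|Y|^2\rangle\le3U_n.$$

By Eq. (C1), $\langle XY^\top\rangle=\Sigma_n\otimes I_k$, where $\Sigma_n$ is the $n\times n$ matrix with ones on and below the diagonal. The matrix $(\Sigma_n\Sigma_n^\top)^{-1}$ is the second-difference matrix with one fixed and one free end. Its eigenvalues are $4\sin^2[(2j-1)\pi/(4n+2)]$ for $j=1,\dots,n$. Thus

$$\|\Sigma_n\|_*\ge\frac{2n+1}{\pi}\sum_{j=1}^n\frac1{2j-1}\ge\frac{n\ln n}{\pi}.$$

Now (M1) gives $k^2n^2(\ln n)^2/\pi^2\le6\kappa k^2n^2$. Therefore

$$\kappa\ge\frac{H^2(\ln2)^2}{6\pi^2}>\frac{H^2}{124}.$$

Choosing $\delta^2\le\min(\varepsilon/T,\,1/124)$ proves part (b).

### 2. Rules without a separate credit signal

Linear independence of the inputs again forces $\langle u\psi^\top\rangle=I$. In particular, $C=\langle uu^\top\rangle$ is invertible.

Since $u$ is Gaussian, its conditional mean given $u_1,\dots,u_t$ lies in the span of the first $t$ columns of $C$. So does $\langle u\psi_t\rangle$, because $\psi_t$ is a function of these variables. Hence $I=CG$ for an upper-triangular matrix $G$. The symmetric matrix $C^{-1}=G$ is therefore diagonal, and the $u_t$ are uncorrelated.

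Bessel's inequality and Eq. (3) now give $\langle|e|^2\rangle\ge\sum_t|r_t|^2/C_{tt}$. By the Cauchy–Schwarz inequality,

$$D(R)\ge\frac{\big(\sum_t|r_t|\big)^2}{\sum_t|r_t|^2}=T.$$

This proves part (c). ∎

## APPENDIX D: DERIVATION OF THE LEARNING TIMES

Here we prove Theorem 4. Let $u\in\mathbb R^{M\times T}$ and $e\in\mathbb R^{M\times N}$ collect the perturbations and eligibilities of the $M$ neurons as rows, and let $Y=(wR-z^*)/T$. A dot denotes the entrywise inner product. The update is $\Delta w=-\eta G$, with

$$G=\Big(Y\cdot u+\frac{\sigma\|u\|_F^2}{2T}+\frac{\sigma_E}{\sigma}\zeta\Big)e,$$

where $\zeta$ is an independent standard normal variable.

For CP, WP, and NP, the pair $(u,e)$ is centered Gaussian given $R$, so odd moments vanish. By Eq. (3), the noise average of $G$ is $YR^\top$. Its average over trials is $(w-w^*)/N$. With $\eta=N\lambda$, this gives

$$\langle\mathcal E(n+1)\rangle=(1-2\lambda)\langle\mathcal E(n)\rangle+\tfrac12N\lambda^2\langle\|G\|_F^2\rangle. \tag{D1}$$

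### 1. Cascade perturbation

Fix $w$, $R$, and $z^*$. Theorem 1 gives $\langle\|e\|_F^2\rangle\le4mkM$ and $\langle\|u\|_F^2\rangle\le MVT$. The processes $\xi_j$ are independent copies of one scalar process $\xi$. For neuron $i$, therefore,

$$\Big\langle\Big(\sum_tY_{it}u_{it}\Big)^2\Big\rangle=\Big\langle\Big|\sum_tY_{it}\xi_tr_t\Big|^2\Big\rangle\le\alpha^2TV\sum_tY_{it}^2.$$

Since $\|Y\|_F^2=2E/T$, it follows that $\langle(Y\cdot u)^2\rangle\le2\alpha^2VE$.

The cross terms in $\|G\|_F^2$ average to zero. With (M3) and $\sigma^2=\sigma_{\rm eff}^2/V$, we obtain

$$\langle\|G\|_F^2\rangle\le KkM\Big(6\alpha^2E+\frac{15}{4}M^2\sigma_{\rm eff}^2+\frac{\sigma_E^2}{\sigma_{\rm eff}^2}\Big).$$

Averaging over trials replaces $E$ by $E_{\rm opt}+\mathcal E$. Equation (D1) becomes

$$\langle\mathcal E(n+1)\rangle\le(1-2\lambda+n_0\lambda^2)\langle\mathcal E(n)\rangle+\lambda^2\Omega.$$

We have $n_0\ge1$, because $k\ge1$ and $\alpha^2\ge1/N$. For $\lambda\le1/n_0$, the prefactor is at most $1-\lambda$, and iteration gives Eq. (22).

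For the schedule, let $\varepsilon_j=2^j\varepsilon$, and let $j$ decrease from $\lceil\log_2(\mathcal E_0/\varepsilon)\rceil-1$ to $0$. In stage $j$, use $\lambda_j=\min\{1/n_0,\ \varepsilon_j/(2\Omega)\}$ for $\lceil(\ln4)/\lambda_j\rceil\le3/\lambda_j$ trials. By Eq. (22), this takes the mean excess error from at most $2\varepsilon_j$ to at most $\varepsilon_j$. Summing $3/\lambda_j\le3n_0+6\Omega/\varepsilon_j$ over the stages proves part (a).

### 2. Weight and node perturbation

We may assume $\sigma_E>0$. Here $\langle\|e\|_F^2\rangle=MD$ and $\sigma=\sigma_{\rm eff}$. In $\langle\|G\|_F^2\rangle$, we keep only the squared mean at given $w$ and the contribution of the feedback noise. With $\Omega_D=MND\,\sigma_E^2/(2\sigma_{\rm eff}^2)$, Eq. (D1) gives, for every $\lambda$,

$$\langle\mathcal E(n+1)\rangle\ge(1-\lambda)^2\langle\mathcal E(n)\rangle+\lambda^2\Omega_D\ge\Big(\frac1{\langle\mathcal E(n)\rangle}+\frac1{\Omega_D}\Big)^{-1}.$$

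Hence $1/\langle\mathcal E(n)\rangle\le1/\mathcal E_0+n/\Omega_D$. Reaching $\varepsilon\le\mathcal E_0/2$ thus requires $n\ge\Omega_D/(2\varepsilon)$, which is part (b).

### 3. Arbitrary learners

Let $\tilde u$ be the chosen output perturbation, so that $\langle\|\tilde u\|_F^2\rangle\le MT\sigma_{\rm eff}^2$. Up to terms that the learner knows, the feedback is $-w^*\cdot x+\sigma_E\zeta$. Here $x=\tilde uR^\top/T$, viewed as a vector in $\mathbb R^{MN}$, and $\langle|x|^2\rangle\le\alpha^2M\sigma_{\rm eff}^2$.

Each $x$ is chosen from past observations and from variables independent of $w^*$. The posterior of $w^*$ after $n$ trials is therefore Gaussian, with precision matrix

$$\Theta=\frac{M}{2\mathcal E_0}I+\frac1{\sigma_E^2}\sum_{n'=1}^nx_{n'}x_{n'}^\top.$$

Every estimate of $w^*$ has $\langle\mathcal E\rangle\ge\langle\operatorname{tr}\Theta^{-1}\rangle/(2N)$.

At least $MN-n$ eigenvalues of $\Theta^{-1}$ equal $2\mathcal E_0/M$, so

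$$\langle\mathcal E\rangle\ge\mathcal E_0\Big(1-\frac{n}{MN}\Big).$$

Moreover, $\operatorname{tr}\Theta^{-1}\ge(MN)^2/\operatorname{tr}\Theta$. Jensen's inequality then gives

$$\langle\mathcal E\rangle\ge\Big(\frac1{\mathcal E_0}+\frac{2n\,\alpha^2\sigma_{\rm eff}^2}{MN\sigma_E^2}\Big)^{-1}.$$

For $\langle\mathcal E\rangle\le\varepsilon\le\mathcal E_0/2$, these two bounds yield the two terms of Eq. (23). ∎
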